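\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{defn}[equation]{Definition}
\newtheorem{exa}[equation]{Example}
\newtheorem{ass}[equation]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\mathbf R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Cs}[1]{{\mathcal C}^{(#1)}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{Rigid gradients and exact Goldstein growth\\ in piecewise smooth optimization}
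\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Pirani showed that, at a minimizer of a piecewise twice continuously differentiable function, quadratic growth forces linear growth of Goldstein subgradients, provided that the active gradients are in a kind of general position. We determine exactly which lists of active gradients support this implication. Within each hyperplane, the list must represent zero as a convex combination in at most one way, apart from redistributing weight among copies of a single vector. The same condition suffices for growth of every order $p \ge 2$, and we identify the optimal constant. For arbitrary gradients we give a necessary and sufficient second-order test for linear growth. We deduce that linear growth holds after almost every linear perturbation, with no regularity or definability assumption.
\end{abstract}
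\medskip

\noindent{\bf Key words:} Goldstein subgradients, piecewise smooth, quadratic growth, higher-order growth, Lagrange multipliers, genericity
\medskip

\noindent{\bf AMS Subject Classification:} 49J52, 90C31, 90C56

\section{Introduction: growth of values and of subgradients}

Consider a locally Lipschitz function $f$ on a nonzero Euclidean space $\X$, with a local minimizer $\bar x$. For a real number $p \ge 2$, we say that $f$ has {\em growth of order $p$} at $\bar x$ if, for some $\kappa > 0$,
\begin{equation} \label{growth}
f(x) - f(\bar x) ~\ge~ \kappa |x-\bar x|^p \qquad \mbox{for all $x$ near $\bar x$.}
\end{equation}
The case $p=2$ is {\em quadratic growth}. When $f$ is sufficiently smooth, (\ref{growth}) forces the gradient to grow at least like $|x-\bar x|^{p-1}$, so a small gradient certifies that $x$ is close to the minimizer.

Many recent methods for nonsmooth problems, such as those of \cite{zhang,davis-jiang}, replace the gradient by an element of the {\em Goldstein subdifferential} \cite{goldstein}
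\[
\partial_\e f(x) ~=~ \conv \bigcup_{z \in B_\e(x)} \partial f(z).
\]
Here $\partial f$ is the Clarke subdifferential and $B_\e(x)$ is a closed ball. Kong and Lewis \cite{kong-lewis} proposed, as the corresponding substitute for the gradient norm, the {\em Goldstein modulus}
\[
\Gamma f(x) ~=~ \inf\{ \e > 0 : \mbox{some $y \in \partial_\e f(x)$ satisfies $|y| < \e$} \},
\]
and related its linear growth to nearly linear convergence. We ask when property (\ref{growth}) implies the estimate that the smooth case suggests: for some $\alpha > 0$,
\begin{equation} \label{modulus}
\Gamma f(x) ~\ge~ \alpha |x-\bar x|^{p-1} \qquad \mbox{for all $x$ near $\bar x$.}
\end{equation}

Lewis and Pirani \cite{lewis-pirani} call $f$ {\em Goldstein flat} at $\bar x$ when (\ref{modulus}) fails for $p=2$. Their main theorem states that a piecewise $\Cs{2}$ function with quadratic growth is not Goldstein flat if its list of active gradients is ``regular'', a general position requirement. Without regularity, either outcome can occur.

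\begin{exa}[Same gradients, different behavior] \label{pair} \mbox{} \\
{\rm
The nonconvex functions on $\R^2$ defined by
\[
f(x) = \max\big\{ |x_2|,~ x_2 + x_1^2 - x_2^2 \big\}
\qquad \mbox{and} \qquad
\tilde f(x) = \max\big\{ |x_2|,~ x_1^2 - |x_2| \big\}
\]
both grow quadratically at the origin, where every smooth piece has gradient $(0,1)$ or $(0,-1)$. Neither list of gradients is regular. The function $\tilde f$ is Goldstein flat, since its gradients at the points $(\tau,\pm\tau^2)$ average to zero. Theorem \ref{main} will show that $f$ is not. The decisive difference is that one gradient is repeated among the three pieces of $f$, whereas two are repeated among the four pieces of $\tilde f$.
}
\end{exa}

\subsection*{Contributions}
We replace regularity by a strictly weaker property of the active gradients that we call {\em rigidity}. Our main result, Theorem \ref{main}, improves the theorem of Lewis and Pirani in three ways.
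\begin{itemize}
\item
Rigidity is necessary as well as sufficient. Every list that is not rigid belongs to a Goldstein flat function with quadratic growth, so no weaker hypothesis on the gradients alone is possible.
\item
Under rigidity, (\ref{growth}) implies (\ref{modulus}) for every real $p \ge 2$, provided that the pieces are $\Cs{\lceil p \rceil}$-smooth.
\item
The best growth constant for Goldstein subgradients is exactly $p$ times the best growth constant for function values.
\end{itemize}
We also treat lists that are not rigid. Theorem \ref{test} characterizes flatness for an arbitrary continuous piecewise $\Cs{2}$ function, and Theorem \ref{generic} shows that almost every linear perturbation of such a function is nowhere flat. Corollary \ref{composite} covers composite objectives, including $\ell_1$-regularized ones. Our results concern growth conditions only: we do not address the question, left open in \cite{lewis-pirani}, of the convergence rate of the method of \cite{zhang} with restarts.

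\subsection*{Organization}
Section \ref{sec-constants} introduces the two growth constants that we compare, and Section \ref{sec-known} reviews earlier work. Section \ref{sec-piecewise} proves the second-order test for flatness, which Section \ref{sec-generic} applies to linear perturbations. Section \ref{sec-rigid} develops the linear algebra of rigid lists and constructs the counterexamples for all other lists. Section \ref{sec-lifting} proves two analytic tools, and Section \ref{sec-main} combines them to obtain the main result.

\section{Goldstein growth constants} \label{sec-constants}

We begin with the directional form of flatness.

\begin{defn} \label{def-flat}
{\rm
A unit vector $d$ is a {\em Goldstein flat direction} for $f$ at a point $\bar x$ if there are scalars $0 < \tau_r \downarrow 0$ and $\e_r = o(\tau_r)$ and vectors $y_r \in \partial_{\e_r} f(\bar x + \tau_r d)$ with $|y_r| < \e_r$.
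}
\end{defn}

\noindent
The original version \cite[Definition 2.2]{lewis-pirani} uses gradients in place of Clarke subgradients; doubling $\e_r$ shows that the two versions agree. By \cite[Appendix B]{lewis-pirani}, a flat direction exists exactly when (\ref{modulus}) fails for $p=2$, whether or not $\bar x$ is a minimizer.

To compare growth rates precisely, we use the following quantities.

\begin{defn}
{\rm
A {\em test sequence of order $p$} at $\bar x$ is a sequence of triples $(x_r,\e_r,y_r)$ satisfying
\[
\bar x \ne x_r \to \bar x, \qquad 0 < \e_r = o(|x_r - \bar x|^{p-1}), \qquad y_r \in \partial_{\e_r} f(x_r).
\]
The {\em growth constants}, which may be infinite, are
\[
\kappa_p ~=~ \liminf_{x \to \bar x} \frac{f(x) - f(\bar x)}{|x-\bar x|^p}
\qquad \mbox{and} \qquad
\sigma_p ~=~ \inf \, \liminf_{r \to \infty} \frac{|y_r|}{|x_r - \bar x|^{p-1}},
\]
the infimum ranging over all test sequences of order $p$.
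}
\end{defn}

\noindent
Thus growth of order $p$ means $\kappa_p > 0$.

\begin{prop} \label{basic}
For a locally Lipschitz function $f$ and any $p \ge 2$, the following hold.
\begin{enumerate}
\item[{\rm (i)}]
Property (\ref{modulus}) holds if and only if $\sigma_p > 0$. In particular, Goldstein flatness means $\sigma_2 = 0$.
\item[{\rm (ii)}]
If $\bar x$ is a local minimizer, then $\sigma_p \le p \kappa_p$.
\end{enumerate}
\end{prop}

\pf
See Appendix \ref{app-basic}.
\finpf

\noindent
Our goal is the reverse of the inequality in (ii).

\section{Known conditions excluding flatness} \label{sec-known}

Write $[n] = \{1,2,\ldots,n\}$. We call $f$ a {\em continuous selection} of functions $f_i$ (for $i \in [n]$) on an open set if $f$ is continuous there and, at each of its points $x$, at least one index $i$ is {\em active}, meaning $f_i(x) = f(x)$. As in \cite{lewis-pirani}, a selection need not use every piece. A function is {\em piecewise $\Cs{2}$} if, around each point, it is a continuous selection of finitely many $\Cs{2}$-smooth functions. Pieces that are inactive at $\bar x$ are inactive nearby and may be discarded, which leads to the following setting.

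\begin{ass} \label{setting}
{\rm
Around the point $\bar x$, the function $f$ is a continuous selection of $\Cs{2}$-smooth functions $f_i$ satisfying $f_i(\bar x) = f(\bar x)$, for $i \in [n]$. We write $g_i = \nabla f_i(\bar x)$ and $H_i = \nabla^2 f_i(\bar x)$, and call $G = (g_1,\ldots,g_n)$ the {\em gradient list}.
}
\end{ass}

A list $G \in \X^n$ is {\em regular} \cite[Definition 5.8]{lewis-pirani} if it has the following property. Whenever a permutation $\pi$ and a vector $d \ne 0$ make the numbers $\ip{g_{\pi(i)}}{d}$ nonincreasing in $i$, any $\dim \X$ or fewer of the $n-1$ differences $g_{\pi(i+1)} - g_{\pi(i)}$ are linearly independent.

\begin{thm}[Lewis and Pirani {\cite[Theorem 7.2]{lewis-pirani}}] \label{LP}
If Assumption \ref{setting} holds, the gradient list is regular, and $f$ grows quadratically at $\bar x$, then $f$ is not Goldstein flat at $\bar x$.
\end{thm}

\noindent
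In our notation, their proof gives $\sigma_2 \ge \kappa_2/4$. They also exclude flatness at minimizers of strongly convex piecewise $\Cs{2}$ functions, and at strict local minimizers of piecewise linear-quadratic functions \cite[Theorem 4.6 and Proposition 3.2]{lewis-pirani}. Earlier, Kong and Lewis \cite{kong-lewis} excluded it for pointwise maxima of $\Cs{2}$ functions under quadratic growth, affine independence and strict complementarity, and more generally under the active manifold assumptions of Davis and Jiang \cite{davis-jiang}. Those assumptions hold at local minimizers of generic linear perturbations of semi-algebraic functions.

For growth of integer order $p$, Gebken \cite[Theorem 1]{gebken} assumes a higher-order semismoothness property and considers points $x \to \bar x$ with $\dist\big(0,\partial_\e f(x)\big) \le \delta$. He bounds $|x - \bar x|$ by a multiple of $\max\{\e^{1/p},\delta^{1/(p-1)}\}$, which corresponds to the exponent $p$ rather than $p-1$ in (\ref{modulus}). For individual limiting subgradients of semi-algebraic functions, the passage from growth of values to growth of subgradients is due to Drusvyatskiy and Ioffe \cite{drusvyatskiy-ioffe} for $p=2$, and to Pham \cite{pham} for other orders. The difficulty with Goldstein subgradients is that gradients at different points can cancel.

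\section{Flat directions of piecewise smooth functions} \label{sec-piecewise}

We recall some standard facts \cite[Sections 4.1 and 4.3]{scholtes}. A continuous selection $f$ of $\Cs{1}$-smooth functions $f_i$ is locally Lipschitz. Let $X_i$ denote the interior of the set where $f = f_i$. Around any point $x$, the function $f$ is a selection of just those $f_i$ with $x \in \cl X_i$, and
\begin{equation} \label{clarke}
\partial f(x) ~=~ \conv\{ \nabla f_i(x) : x \in \cl X_i \}.
\end{equation}
All the indices in this formula are active at $x$. By Lebourg's mean value theorem \cite[Theorem 2.3.7]{clarke}, any line segment $[x,x']$ in the domain therefore contains a point $z$ such that
\begin{equation} \label{mean}
f(x') - f(x) ~\le~ \ip{\nabla f_i(z)}{x'-x} \qquad \mbox{for some $i$ active at $z$.}
\end{equation}

\begin{defn}
{\rm
A {\em multiplier} for a list $G \in \X^n$ is a vector $\lambda \in \R^n_+$ with $\sum_i \lambda_i = 1$ and $\sum_i \lambda_i g_i = 0$. For $I \subset [n]$, we denote by $\Lambda(I)$ the set of multipliers vanishing outside $I$.

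Under Assumption \ref{setting}, a set $J \subset [n]$ is {\em jointly active} along a unit vector $d$ if there are scalars $0 < \tau_r \downarrow 0$ and, for each $i \in J$, points $x^i_r \in X_i$ with $x^i_r = \bar x + \tau_r d + o(\tau_r)$.
}
\end{defn}

Multipliers attached to a direction are familiar from Chaney's second-order theory (see \cite{chaney}). Equation (\ref{critical}) below is an analogue of the equation defining critical multipliers in nonlinear programming \cite{izmailov-solodov}.

\begin{thm}[Second-order test for flatness] \label{test}
Under Assumption \ref{setting}, a unit vector $d$ is a Goldstein flat direction at $\bar x$ if and only if there exist a set $J$ jointly active along $d$, a multiplier $\lambda \in \Lambda(J)$, and a vector $\nu \in \R^J_+$ such that
\begin{equation} \label{critical}
\sum_{i \in J} \lambda_i H_i d ~+~ \sum_{i \in J} \nu_i g_i ~=~ 0.
\end{equation}
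In that case, $\ip{g_i}{d} = 0$ for all $i \in J$.
\end{thm}

\pf
We may suppose $\bar x = 0$ and $f(0) = 0$. Let $d$ be flat, with sequences as in Definition~\ref{def-flat}. Along a subsequence, the set $J$ of indices $i$ for which $\cl X_i$ meets $B_{\e_r}(\tau_r d)$ is constant, and this set is jointly active along $d$. Uniformly on these balls we have $\nabla f_i = g_i + \tau_r H_i d + o(\tau_r)$. Since $y_r = o(\tau_r)$, formula (\ref{clarke}) gives convex weights $\lambda^r_i$ with
\[
\sum_{i \in J} \lambda^r_i (g_i + \tau_r H_i d) ~=~ o(\tau_r).
\]
Along a further subsequence these weights converge, necessarily to some $\lambda \in \Lambda(J)$. Dividing by $\tau_r$ shows that $-\sum_i \lambda_i H_i d$ lies in the closure of the convex cone generated by $\{g_i : i \in J\}$. Finitely generated cones are closed, so (\ref{critical}) follows.

Conversely, given $J$, $\lambda$ and $\nu$, take the points $x_r^i$ from the definition of joint activity, and let $y_r$ be the convex combination of the gradients $\nabla f(x^i_r) = \nabla f_i(x^i_r)$ with weights proportional to $\lambda_i + \tau_r \nu_i$. By (\ref{critical}),
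\[
\sum_{i \in J} (\lambda_i + \tau_r \nu_i)\big(g_i + \tau_r H_i d + o(\tau_r)\big) ~=~ o(\tau_r),
\]
so $y_r = o(\tau_r)$. Definition \ref{def-flat} now holds with $\e_r = \tau_r^2 + |y_r| + \max_i |x^i_r - \tau_r d|$.

Finally, for $i \in J$, Lipschitz continuity gives
\[
f(\tau_r d) ~=~ f_i(x^i_r) + o(\tau_r) ~=~ \tau_r \ip{g_i}{d} + o(\tau_r).
\]
The numbers $\ip{g_i}{d}$ are therefore all equal, and averaging with the weights $\lambda_i$ shows that they vanish.
\finpf

For convex functions the test simplifies.

\begin{cor}[Convex functions]
If Assumption \ref{setting} holds and $f$ is convex, then a unit vector $d$ is a Goldstein flat direction at $\bar x$ if and only if some set $J$, jointly active along $d$, satisfies $\Lambda(J) \ne \emptyset$ and $H_i d = 0$ for all $i \in J$.
\end{cor}

\pf
For sufficiency, take $\nu = 0$. For necessity, take $J$, $\lambda$ and $\nu$ from Theorem~\ref{test}. For $i \in J$, the Hessian of $f_i$ is positive semidefinite on $X_i$, and hence at $\bar x$. The inner product of (\ref{critical}) with $d$ gives $\sum_i \lambda_i \ip{H_i d}{d} = 0$, so $H_i d = 0$ whenever $\lambda_i > 0$. Now replace $J$ by the support of $\lambda$.
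\finpf

\noindent
For strongly convex $f$ these Hessians are positive definite, so we recover \cite[Theorem~4.6]{lewis-pirani}.

\section{Generic tilts} \label{sec-generic}

Regularity depends only on differences of gradients, so no linear perturbation of the objective can make an irregular list regular. Nonetheless, almost every such perturbation removes flatness. The use of Sard's theorem for results of this kind is classical \cite{spingarn-rockafellar}. The extra issue here is that the sets where two pieces agree can be arbitrary closed sets, and they do not move under the perturbation.

\begin{thm}[Flatness is exceptional] \label{generic}
If $f \colon \X \to \R$ is piecewise $\Cs{2}$, then for almost every $v \in \X$ the function $f - \ip{v}{\cdot}$ is not Goldstein flat at any point.
\end{thm}

\pf
Using a countable cover of $\X$, we may restrict attention to an open set $U$ on which $f$ is a continuous selection of $\Cs{2}$-smooth functions $f_1,\ldots,f_n$. For each nonempty $S \subset [n]$, let $\M_S$ consist of the points $x \in U$ at which the values $f_i(x)$, for $i \in S$, are equal and the corresponding gradients are affinely independent. When nonempty, $\M_S$ is a $\Cs{2}$-manifold of codimension $|S|-1$. Let $A_S = \{ \mu \in \R^S : \sum_i \mu_i = 1\}$. Then
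\[
\Phi_S \colon \M_S \times A_S \to \X, \qquad \Phi_S(x,\mu) = \sum_{i \in S} \mu_i \nabla f_i(x),
\]
is a $\Cs{1}$-smooth map between manifolds of equal dimension. It therefore maps null sets to null sets, and by Sard's theorem its critical values form a null set.

Fix $s \in S$. Let $N_S$ consist of the points of $\M_S$ at which, for some $j \in [n]$, the restriction of $f_j - f_s$ to $\M_S$ vanishes, but its first and second derivatives (in a chart) do not both vanish. The gradient of a $\Cs{1}$-smooth function vanishes almost everywhere on its zero set, because the remaining zeros form a hypersurface. Applying this fact in charts, first to $f_j - f_s$ and then to its partial derivatives, shows that $N_S$ is null in $\M_S$. (It is empty if $\dim \M_S = 0$.) Hence almost every $v$ has the following property: for every $S$, it is neither a critical value of $\Phi_S$ nor an element of $\Phi_S(N_S \times A_S)$.

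Fix such a $v$. Subtracting $\ip{v}{\cdot}$ from $f$ and from every piece changes neither $\M_S$ nor $N_S$, so we may suppose $v=0$. Suppose that $d$ is a flat direction at a point $\bar x \in U$. Apply Theorem \ref{test} to the pieces active at $\bar x$, obtaining $J$, $\lambda$ and $\nu$. By Carath\'eodory's theorem there are a set $S \subset J$ indexing affinely independent gradients $g_i$ and a multiplier $\mu \in \Lambda(S)$. Thus $\bar x \in \M_S$ and $\Phi_S(\bar x,\mu) = 0$, so $\bar x \notin N_S$. The tangent space $T$ to $\M_S$ at $\bar x$ satisfies
\[
T^\perp ~=~ \Big\{ \sum_{i \in S} \xi_i g_i : \sum_{i \in S} \xi_i = 0 \Big\},
\]
and it contains $d$, by the last assertion of Theorem \ref{test}.

Parametrize $\M_S$ by a $\Cs{2}$-smooth map $\gamma$ defined near zero in $T$, with $\gamma(0) = \bar x$ and $D\gamma(0)u = u$ for $u \in T$. Since $\bar x \notin N_S$, the functions $f_j \circ \gamma$, for $j \in J$, share their first and second derivatives at zero. For each $u \in T$, the two quantities
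\[
\ip{g_j}{u} \qquad \mbox{and} \qquad \ip{H_j d}{u} + \ip{g_j}{D^2\gamma(0)[d,u]}
\]
are therefore independent of $j \in J$. Averaging the first with the weights $\lambda_j$ shows that it is zero. Averaging the second, once with $\mu$ and once with $\lambda$, then gives
\[
\Big\langle \sum_{j \in S} \mu_j H_j d , u \Big\rangle
~=~ \Big\langle \sum_{j \in J} \lambda_j H_j d , u \Big\rangle
~=~ - \sum_{j \in J} \nu_j \ip{g_j}{u} ~=~ 0.
\]
Hence $\sum_j \mu_j H_j d \in T^\perp$, so some $\xi \in \R^S$ with $\sum_j \xi_j = 0$ satisfies
\[
D\Phi_S(\bar x,\mu)(d,\xi) ~=~ \sum_{j \in S} \mu_j H_j d + \sum_{j \in S} \xi_j g_j ~=~ 0.
\]
Since $d \ne 0$, zero is a critical value of $\Phi_S$, contrary to the choice of $v$.
\finpf

Convexity cannot replace piecewise smoothness in this theorem.

\begin{exa}[Flatness for an open set of tilts] \label{persistent} \mbox{} \\
{\rm
Define a finite convex function on $\R^2$ by
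\[
f(x) ~=~ \sup_{k = 1,2,\ldots} ~ \max_{s \in 8^{-k}\Z}
\Big\{ s x_1 - \frac{s^2}{2} + (1 + 4^{-k})|x_2| - \frac{64^{-k}}{3} \Big\}.
\]
For every $v \in \R^2$ with $|v_2| < 1$, the function $f - \ip{v}{\cdot}$ grows quadratically at its minimizer $(v_1,0)$, and is Goldstein flat there (see Appendix \ref{app-example}).
}
\end{exa}

\section{Rigid lists of vectors} \label{sec-rigid}

We now return to a fixed objective, and to conditions on its gradient list $G \in \X^n$ alone. By Theorem \ref{test}, flatness involves only gradients lying in a hyperplane. We therefore call a set $I \subset [n]$ {\em thin} if the vectors $g_i$, for $i \in I$, do not span $\X$.

\begin{defn}
{\rm
A list $G \in \X^n$ is {\em rigid} if, for every thin set $I$ and all multipliers $\lambda,\mu \in \Lambda(I)$, the set of vectors $\{ g_i : \lambda_i \ne \mu_i \}$ has at most one element.
}
\end{defn}

\noindent
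For a list of distinct vectors, rigidity simply says that each thin set supports at most one multiplier.

\begin{prop} \label{regular-rigid}
Every regular list is rigid.
\end{prop}

\pf
Any thin set is contained in a set $I = \{ i : \ip{g_i}{d} = 0\}$ with $d \ne 0$. Sort the list so that the numbers $\ip{g_i}{d}$ are nonincreasing. The indices in $I$ then form a block, whose consecutive differences lie in $d^\perp$. By regularity there are fewer than $\dim \X$ of these differences, and they are linearly independent. The vectors indexed by $I$ are thus affinely independent, so $\Lambda(I)$ has at most one element.
\finpf

\begin{exa}[Rigidity versus regularity] \label{lists}
{\rm
Any list with a unique multiplier is rigid, whatever other affine relations it satisfies. So is any list having zero as an extreme point of its convex hull, however many repetitions it contains. In $\R^2$, the lists
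\[
(0,1),~ (0,-1),~ (1,0),~ (1,1) \qquad \mbox{and} \qquad (0,1),~ (0,1),~ (0,-1)
\]
are rigid, but the choice $d = (1,0)$ shows that neither is regular. The lists
\[
(0,0),~ (0,1),~ (0,-1) \qquad \mbox{and} \qquad (0,1),~ (0,1),~ (0,-1),~ (0,-1)
\]
are not rigid. The second list in each pair comes from Example \ref{pair}.
}
\end{exa}

We use rigidity through the following description. The vector $w$ reflects the known link between uniqueness of multipliers and the strict Mangasarian--Fromovitz condition \cite{kyparisis}.

\begin{prop}[Structure of rigid lists] \label{structure}
Consider a rigid list $G$ and a thin set $I$ with $\Lambda(I) \ne \emptyset$. Then $I$ is a disjoint union of sets $K$, $C$ and $R$, the last two possibly empty, with the following properties.
\begin{enumerate}
\item[{\rm (i)}]
The vectors indexed by $K$ all equal one vector $g$, and those indexed by $C$ are linearly independent.
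\item[{\rm (ii)}]
Some $w \in \X$ satisfies $\ip{g_i}{w} = 0$ for $i \in K \cup C$, and $\ip{g_i}{w} < 0$ for $i \in R$.
\item[{\rm (iii)}]
Some $v \in \X$ satisfies $\ip{g}{v} \ge 0$, and $\ip{g_i}{v} \le -1$ for $i \in C \cup R$.
\end{enumerate}
\end{prop}

\pf
Let $A$ be the set $\{g_i : i \in I\}$. Two different expressions for zero as a convex combination of the elements of $A$ would differ in at least two coefficients, violating rigidity. So there is exactly one, say $0 = \sum_{a \in A} \theta_a a$. Let $E = \{a : \theta_a > 0\}$.

Consider a relation $\sum_{a \in A} c_a a = 0$ with $c_a \ge 0$ for $a \notin E$. For small $t > 0$, the vector $\theta + tc$ is nonnegative and nonzero, and normalizing it must give $\theta$. Hence $c$ is a multiple of $\theta$. It follows that every proper subset of $E$ is linearly independent, and that $\conv(A \setminus E)$ is disjoint from the span of $E$. By separation, some $w \in E^\perp$ satisfies $\ip{a}{w} < 0$ for all $a \in A \setminus E$.

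At most one element of $E$ is repeated in the sublist indexed by $I$. Otherwise, moving the weights of two such elements from one copy to another would violate rigidity. Choose $g \in E$ so that no other element of $E$ is repeated, and set
\[
K = \{ i \in I : g_i = g \}, \qquad C = \big\{ i \in I : g_i \in E \setminus \{g\} \big\}, \qquad R = I \setminus (K \cup C).
\]
Properties (i) and (ii) follow. By (i), some vector $v_0$ satisfies $\ip{g_i}{v_0} = -1$ for all $i \in C$, and then $\sum_a \theta_a a = 0$ implies $\ip{g}{v_0} \ge 0$. Property (iii) holds for $v = v_0 + tw$ with $t$ large.
\finpf

In the other direction, any failure of rigidity produces a counterexample. The construction extends the mechanism of \cite[Example 4.7]{lewis-pirani} and \cite[Example 1]{gebken}, in which a narrow region lifted by a higher-order term separates two opposing gradients.

\begin{prop}[Lists that are not rigid] \label{necessary}
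Suppose that $G \in \X^n$ is not rigid, and let $p \ge 2$ be an even integer. Then there are functions $f_i$, each equal to either $\ip{g_i}{\cdot}$ or $\ip{g_i}{\cdot} + |\cdot|^p$, and a continuous selection $f$ of them, such that $\kappa_p > 0$ and $\sigma_p = 0$ at the origin. If the vectors in $G$ are distinct, then $f$ may be chosen convex.
\end{prop}

\pf
Choose a thin set $I$ and multipliers $\lambda,\mu \in \Lambda(I)$ violating rigidity. Let $A = \{g_i : i \in I\}$, and let $d$ be a unit vector orthogonal to $A$. Let $E$ be a minimal set of extreme points of $\conv A$ with $0 \in \conv E$. By minimality, $E$ is affinely independent, and the unique convex weights with $\sum_{e \in E} \theta_e e = 0$ are all positive. Define
\[
m(x) ~=~ \max_{e \in E} \ip{e}{x} ~\ge~ 0.
\]
We next define a function $\psi$, distinguishing two cases.

Suppose first that zero has a second expression as a convex combination of the elements of $A$. That expression must put some total weight $s > 0$ on $A \setminus E$. Set
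\[
\psi(x) ~=~ \max_{a \in A \setminus E} \ip{a}{x},
\]
and note that $(1-s)m + s\psi \ge 0$.

Suppose instead that there is no second expression. Then $\lambda$ and $\mu$ both give total weight $\theta_e$ to the copies of each $e \in E$, and no weight to other vectors. Since they violate rigidity, two distinct vectors $e',e'' \in E$ must each occur at least twice in $G$. Set
\[
\psi(x) ~=~ \min\{ \ip{e'}{x}, \ip{e''}{x} \},
\]
and note that $\theta_e \ip{e}{x} \ge -m(x)$ for all $e \in E$.

In either case, $cm + \psi \ge 0$ for some constant $c > 0$. The function
\[
f(x) ~=~ \max\{ m(x),~ \psi(x) + |x|^p \}
\]
is a continuous selection of the required form: in the second case, one copy of each of $e'$ and $e''$ serves $m$ and another serves $\psi$. In the first case, which always applies when the vectors are distinct, $f$ is convex. We have $f(0)=0$ and
\[
(1+c) f(x) ~\ge~ c\,m(x) + \psi(x) + |x|^p ~\ge~ |x|^p,
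\]
so $\kappa_p > 0$.

Each $e \in E$ is a vertex of $\conv A$, so some vector $w_e$ satisfies $\ip{e-a}{w_e} \ge 2$ for all $a \in A \setminus \{e\}$. In both cases, $\psi(w_e) \le \ip{e}{w_e} - 2$. For small $\tau > 0$, the point $x = \tau d + \tau^p w_e$ satisfies $|x|^p < 2\tau^p$. Since $d$ is orthogonal to $A$, it follows that $f = \ip{e}{\cdot}$ around $x$. With $M = \max_e |w_e|$, we obtain
\[
0 ~\in~ \conv E ~\subset~ \partial_{M\tau^p} f(\tau d) \qquad \mbox{for all small $\tau > 0$},
\]
and hence $\sigma_p = 0$.
\finpf

\section{Lifting the active pieces} \label{sec-lifting}

Throughout this section, $\bar x = 0$ and $f(0) = 0$. Our first tool says that the gradients of several smooth functions cannot nearly cancel at a point where {\em all} of those functions are large. The method, Taylor approximation followed by curve selection, is in the tradition of \cite{bochnak-lojasiewicz}; see also \cite{drusvyatskiy-ioffe,pham}.

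We use the following facts about sets definable in the real exponential field \cite{wilkie,vandendries-miller}. (For rational $p$, semi-algebraic sets suffice.) Definable subsets of $\R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable choice function. A definable real function on an interval $(0,t_0)$ has a limit in $[-\infty,+\infty]$ at zero, and is $\Cs{1}$-smooth, with definable derivative, on some interval $(0,t_1)$.

\begin{lem}[Simultaneous growth] \label{simultaneous}
Consider a real number $p \ge 2$, a constant $\kappa > 0$, and finitely many $\Cs{\lceil p \rceil}$-smooth functions $f_i$, for $i \in J$, vanishing at zero. Suppose that nonzero points $z_r \to 0$ satisfy
\[
f_i(z_r) ~\ge~ \big(\kappa - o(1)\big)|z_r|^p \qquad \mbox{for all $i \in J$.}
\]
Then any vectors $y_r \in \conv\{\nabla f_i(z_r) : i \in J\}$ satisfy
\[
\liminf_{r \to \infty} \frac{|y_r|}{|z_r|^{p-1}} ~\ge~ p\kappa.
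\]
\end{lem}

\pf
If not, choose $a < \kappa$ and $b < pa$ with the lower limit less than $b$. The Taylor polynomial $P_i$ of $f_i$ at zero, of degree $\lceil p \rceil$, satisfies $f_i - P_i = o(|x|^p)$ and $\nabla f_i - \nabla P_i = o(|x|^{p-1})$. Hence, for arbitrarily small values $t > 0$, there exist a point $x$ and convex weights $\lambda_i$ satisfying
\[
|x| = t, \qquad P_i(x) \ge a t^p \quad (i \in J), \qquad \Big| \sum_{i \in J} \lambda_i \nabla P_i(x) \Big| \le b t^{p-1}.
\]
This system is definable. It therefore has a definable, $\Cs{1}$-smooth solution $\big(x(t),\lambda(t)\big)$ for all small $t > 0$.

As $t \downarrow 0$, each coordinate of $x'(t)$ has a limit, which by l'H\^opital's rule is also the limit of the same coordinate of $x(t)/t$. Thus $|x'(t)| \to 1$. Similarly, the functions $\phi_i(t) = P_i\big(x(t)\big)$ tend to zero, so
\[
\lim_{t \downarrow 0} \frac{\phi_i'(t)}{p t^{p-1}} ~=~ \lim_{t \downarrow 0} \frac{\phi_i(t)}{t^p} ~\ge~ a,
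\]
the limits possibly being infinite. On the other hand,
\[
\min_{i \in J} \phi_i'(t) ~\le~ \Big\langle \sum_{i \in J} \lambda_i(t) \nabla P_i\big(x(t)\big) , x'(t) \Big\rangle ~\le~ b t^{p-1} |x'(t)|.
\]
Dividing by $t^{p-1}$ and letting $t \downarrow 0$ gives the contradiction $pa \le b$.
\finpf

The lemma does not apply directly to a Goldstein subgradient, since the pieces involved are active at different points of a ball. At the center, some of them may even be negative. Our second tool moves the center slightly so as to lift all of these pieces at once. It works under either of two hypotheses.
\begin{enumerate}
\item[(A)] The gradient list is rigid.
\item[(B)] For each thin set $I$, the function $\sum_i \lambda_i f_i$ is the same for all $\lambda \in \Lambda(I)$.
\end{enumerate}
Hypothesis (B) is needed only for composite objectives.

\begin{prop}[Lifting] \label{lifting}
Suppose that Assumption \ref{setting} and inequality (\ref{growth}) hold, together with {\rm (A)} or {\rm (B)}. Consider a test sequence $(x_r,\e_r,y_r)$ of order $p$ with $y_r \to 0$, and let $\tau_r = |x_r|$. Then, along a subsequence, there are a nonempty set $J \subset [n]$ and points $z_r = x_r + O(\e_r)$ such that
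\begin{gather}
\dist\big( y_r , \conv\{\nabla f_i(z_r) : i \in J\} \big) ~=~ O(\e_r), \label{lift1} \\
f_i(z_r) ~\ge~ \big(\kappa - o(1)\big) \tau_r^p \qquad \mbox{for all $i \in J$.} \label{lift2}
\end{gather}
\end{prop}

\pf
Passing to a subsequence, we may suppose that $x_r/\tau_r$ converges to a unit vector $d$, and that the set $J$ of indices active somewhere in $B_{\e_r}(x_r)$ does not depend on $r$. By (\ref{clarke}) and Lipschitz continuity of the gradients $\nabla f_i$, property (\ref{lift1}) holds for any choice of $z_r = x_r + O(\e_r)$. Since $y_r \to 0$, we also see $\Lambda(J) \ne \emptyset$. It remains to arrange (\ref{lift2}).

\medskip
\noindent{\em Step 1: rescaling.}
Since $p \ge 2$, we have $\e_r = o(\tau_r)$, so the radius $\rho_r = \sqrt{\e_r \tau_r}$ satisfies $\e_r = o(\rho_r)$ and $\rho_r = o(\tau_r)$. For large $r$, the function $f$ is bounded below on $B_{\rho_r}(x_r)$ by
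\[
\ell_r ~=~ \kappa(\tau_r - \rho_r)^p ~=~ \big(\kappa - o(1)\big)\tau_r^p.
\]
Define
\[
h^r(u) = \frac{f(x_r + \e_r u) - \ell_r}{\e_r}, \qquad
h^r_i(u) = \frac{f_i(x_r + \e_r u) - \ell_r}{\e_r},
\]
and the affine functions $a^r_i(u) = h^r_i(0) + \ip{g_i}{u}$. On any fixed ball, for all large $r$, the functions $h^r$ and $h_i^r$ share a Lipschitz constant independent of $r$, and, uniformly on that ball,
\begin{equation} \label{rescaled}
h^r \ge 0, \qquad \nabla h^r_i = g_i + O(\tau_r), \qquad h^r_i = a^r_i + O(\tau_r).
\end{equation}

Passing to a further subsequence, we may suppose that $h^r(0)$ and each $h^r_i(0)$ converge in $[-\infty,+\infty]$. For $i \in J$, the functions $h^r$ and $h^r_i$ agree somewhere in the unit ball, so $h^r_i(0) = h^r(0) + O(1)$. If $h^r(0) \to +\infty$, then (\ref{lift2}) therefore holds with $z_r = x_r$.

Otherwise $h^r(0)$ is bounded. Let $I$ consist of the indices $i$ for which $h^r_i(0)$ is bounded. Then $J \subset I$, so $\Lambda(I) \ne \emptyset$. On any fixed ball, only indices in $I$ are active for $h^r$ when $r$ is large. For $i \in I$ we have $f_i(x_r) = \ell_r + O(\e_r) = o(\tau_r)$, whence $\ip{g_i}{d} = 0$. Thus $I$ is thin.

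It now suffices to find a bounded sequence $(u_r)$ satisfying
\begin{equation} \label{goal}
a^r_i(u_r) ~\ge~ -O(\tau_r) \qquad \mbox{for all $i \in J$.}
\end{equation}
Indeed, by (\ref{rescaled}), the points $z_r = x_r + \e_r u_r$ then satisfy $f_i(z_r) \ge \ell_r - O(\e_r \tau_r)$, and $\e_r \tau_r = o(\tau_r^p)$.

\medskip
\noindent{\em Step 2: the proof of (\ref{goal}) under {\rm (A)}.}
Take $K$, $C$, $R$, $g$, $w$ and $v$ from Proposition~\ref{structure}. By linear independence, there is a bounded sequence $(b_r)$ with $a^r_i(b_r) = 0$ for all $i \in C$. For a sufficiently large constant $T$, we have
\begin{equation} \label{sandwich}
a^r_i(b_r + Tw) ~\le~ 0 ~\le~ a^r_i(b_r - Tw) \qquad \mbox{for all $i \in C \cup R$ and all $r$.}
\end{equation}
Set $u_r = b_r - Tw$. Then (\ref{goal}) holds for the indices outside $K$. Fix $k \in K \cap J$. Since $a^r_k(u_r) = a^r_k(b_r)$, we need only prove $a^r_k(b_r) \ge -O(\tau_r)$.

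Choose $q_r$ in the unit ball with $h^r(q_r) = h^r_k(q_r)$. For a sufficiently large constant $T' > 0$, the points $q_r' = q_r + T'v$ satisfy $a^r_i(q'_r) \le -1$ for all $i \in C \cup R$. Fix a ball $B$ containing, for all $r$, the points $q_r$ and $q'_r$ and the segment $b_r + Tw + [0,1]v$. By (\ref{rescaled}), there is a constant $N$ such that $|h^r_i - a^r_i| < N\tau_r$ on $B$ for all $i \in I$ and all large $r$. Define
\[
q''_r ~=~ b_r + Tw + N \tau_r v,
\]
and take $r$ large enough that $N\tau_r \le 1$, so that $q''_r \in B$. We follow the function $h^r - h^r_k$, a continuous selection of the functions $h^r_i - h^r_k$, from $q_r$ to $q'_r$ and then to $q''_r$.

The first segment has direction $v$, and $\ip{g_i - g}{v} \le 0$ for every $i \in I$. Hence (\ref{mean}) and (\ref{rescaled}) give
\[
(h^r - h^r_k)(q'_r) ~\le~ O(\tau_r).
\]
For $i \in C \cup R$, the inequality $a^r_i \le -N\tau_r$ holds at $q'_r$, and also at $q''_r$ by (\ref{sandwich}). It therefore holds along the whole second segment, where consequently $h^r_i < 0 \le h^r$. Only indices $i \in K$ can be active on that segment, and for those, $\nabla h^r_i - \nabla h^r_k = O(\tau_r)$. A second application of (\ref{mean}) gives $(h^r - h^r_k)(q''_r) \le O(\tau_r)$. Since $\ip{g}{w} = 0$, we conclude
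\[
0 ~\le~ h^r(q''_r) ~\le~ a^r_k(q''_r) + O(\tau_r) ~=~ a^r_k(b_r) + O(\tau_r),
\]
as required.

\medskip
\noindent{\em Step 3: the proof of (\ref{goal}) under {\rm (B)}.}
The number $m_r = \sum_{i \in I} \lambda_i h^r_i(0)$ does not depend on $\lambda \in \Lambda(I)$, and is bounded in $r$. By the Farkas lemma, each of the two linear systems
\[
a^r_i(u') \le m_r \quad (i \in I) \qquad \mbox{and} \qquad a^r_i(u) \ge m_r \quad (i \in I)
\]
is solvable. Their coefficient vectors are fixed and their constant terms are bounded, so Hoffman's error bound \cite{hoffman} provides bounded sequences of solutions $u'_r$ and $u_r$. The first system and (\ref{rescaled}) give $0 \le h^r(u'_r) \le m_r + O(\tau_r)$. The second then gives (\ref{goal}).
\finpf

\section{Gradient rigidity and Goldstein growth} \label{sec-main}

Together, the two tools reverse the inequality in Proposition \ref{basic}(ii).

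\begin{prop} \label{exact}
Let $p \ge 2$. Suppose that Assumption \ref{setting} holds at a local minimizer $\bar x$, with $\Cs{\lceil p \rceil}$-smooth pieces. If {\rm (A)} or {\rm (B)} holds, then $\sigma_p = p\kappa_p$.
\end{prop}

\pf
We may suppose $\bar x = 0$ and $f(0) = 0$. By Proposition \ref{basic}(ii), it suffices to prove $\sigma_p \ge p\kappa$ whenever $0 < \kappa < \kappa_p$. For such $\kappa$, inequality (\ref{growth}) holds. If $\sigma_p < p\kappa$, then along some test sequence of order $p$ the ratios $|y_r|/|x_r|^{p-1}$ converge to a limit $\sigma < p\kappa$. In particular, $y_r \to 0$.

Take the subsequence, the set $J$ and the points $z_r$ given by Proposition \ref{lifting}. Since $\e_r = o(|x_r|^{p-1})$, we have $|z_r|/|x_r| \to 1$, and (\ref{lift1}) provides vectors $y'_r \in \conv\{\nabla f_i(z_r) : i \in J\}$ with $|y'_r|/|z_r|^{p-1} \to \sigma$. In view of (\ref{lift2}), this contradicts Lemma~\ref{simultaneous}.
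\finpf

Our main result follows.

\begin{thm}[Rigidity and Goldstein growth] \label{main}
For any list $G \in \X^n$, the following properties are equivalent.
\begin{enumerate}
\item[{\rm (i)}]
The list $G$ is rigid.
\item[{\rm (ii)}]
No function that satisfies Assumption \ref{setting} with gradient list $G$, and grows quadratically at $\bar x$, is Goldstein flat at $\bar x$.
\item[{\rm (iii)}]
For every real $p \ge 2$, every function that satisfies Assumption \ref{setting} at a local minimizer $\bar x$, with gradient list $G$ and $\Cs{\lceil p \rceil}$-smooth pieces, has
\[
\sigma_p ~=~ p\,\kappa_p .
\]
In particular, for such a function, growth of order $p$ is equivalent to the existence of $\alpha > 0$ such that $\Gamma f(x) \ge \alpha|x-\bar x|^{p-1}$ for all $x$ near $\bar x$.
\end{enumerate}
\end{thm}

\pf
Propositions \ref{exact} and \ref{basic}(i) show that (i) implies (iii). The case $p=2$ of (iii) implies (ii). If (i) fails, then so does (ii), by Proposition \ref{necessary} with $p=2$.
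\finpf

By Proposition \ref{regular-rigid} and Example \ref{lists}, the implication (i) $\Rightarrow$ (ii) strictly extends Theorem \ref{LP}. Property (iii) also yields an error bound, in which the term $\e^{1/p}$ of \cite{gebken} improves to $\e^{1/(p-1)}$.

\begin{cor}[Error bound]
Suppose that Assumption \ref{setting} holds with a rigid gradient list and $\Cs{\lceil p \rceil}$-smooth pieces, and that $f$ has growth of order $p \ge 2$ at $\bar x$. Then there is a constant $M$ such that, for all $x$ near $\bar x$ and all $\e,\delta \ge 0$,
\[
\dist\big(0,\partial_\e f(x)\big) \le \delta \qquad \Rightarrow \qquad |x - \bar x| \le M \max\{\e,\delta\}^{1/(p-1)}.
\]
\end{cor}

\pf
The left-hand inequality implies $\Gamma f(x) \le \max\{\e,\delta\}$, so Theorem \ref{main} applies.
\finpf

To go beyond rigid lists, a hypothesis must use more than the gradients. Hypothesis (B) does so, and it holds for a familiar class of composite functions.

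\begin{cor}[Composite objectives] \label{composite}
Let $p \ge 2$. Consider a local minimizer $\bar x$ of $f = \omega \circ F$, where the map $F \colon \X \to \R^m$ is $\Cs{\lceil p \rceil}$-smooth and the function $\omega \colon \R^m \to \R$ is a continuous selection of finitely many affine functions, not necessarily convex. If at most one vector $y \in \partial\omega\big(F(\bar x)\big)$ satisfies $DF(\bar x)^* y = 0$, then $\sigma_p = p\kappa_p$.
\end{cor}

\pf
We may suppose $F(\bar x) = 0$ and $\omega(0) = 0$. Around zero, $\omega$ is a selection of linear functions $\ip{b_i}{\cdot}$ with $\conv\{b_i\} = \partial\omega(0)$, by (\ref{clarke}) and the sentence preceding it. Assumption \ref{setting} thus holds with $f_i = \ip{b_i}{F(\cdot)}$ and $g_i = DF(\bar x)^* b_i$. For every multiplier $\lambda$, the vector $\sum_i \lambda_i b_i$ must be the unique vector $y$ in the statement, so $\sum_i \lambda_i f_i = \ip{y}{F(\cdot)}$. Hence (B) holds, and Proposition \ref{exact} applies.
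\finpf

The uniqueness assumption is automatic for the sum of a smooth function $\phi$ and a continuous piecewise affine function, as the choice $F(x) = \big(\phi(x),x\big)$ shows. For example, if $\phi$ is $\Cs{2}$-smooth, then $\phi + \|\cdot\|_1$ is never Goldstein flat at a point of quadratic growth. This holds even though the gradient list of a function as simple as $|x_1| + |x_2| + x_3^2$, another such sum, is neither regular nor rigid.

\appendix

\section{Appendix: Proof of Proposition \ref{basic}} \label{app-basic}

We may suppose $\bar x = 0$ and $f(0) = 0$.

(i) If (\ref{modulus}) fails for every $\alpha > 0$, then there are nonzero points $x_r \to 0$ with $\Gamma f(x_r) < |x_r|^{p-1}/r$. Hence there are radii $\e_r < |x_r|^{p-1}/r$ and vectors $y_r \in \partial_{\e_r} f(x_r)$ with $|y_r| < \e_r$, so $\sigma_p = 0$. Conversely, suppose $\sigma_p = 0$, and fix $\alpha > 0$. Along some test sequence, both $\e_r$ and $|y_r|$ are less than $\alpha|x_r|^{p-1}$ for infinitely many $r$. For those $r$ we have $\Gamma f(x_r) < \alpha|x_r|^{p-1}$, so (\ref{modulus}) fails.

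(ii) We use a standard penalization argument. Assume that $\kappa_p$ is finite, and fix $\kappa > \kappa_p$. There are nonzero points $x$ arbitrarily near zero with $f(x) < \kappa\tau^p$, where $\tau = |x|$. For such a point, the function
\[
z ~\mapsto~ f(z) - \kappa(\tau - |z-x|)^p
\]
is negative at the center of $B_\tau(x)$ and, for small $\tau$, nonnegative on the boundary. Its minimum over the ball is thus attained at an interior point $z$, and
\[
0 ~<~ \tau - |z-x| ~\le~ |z| ~\le~ 2\tau.
\]
The sum rule for Clarke subgradients gives $y \in \partial f(z)$ with
\[
|y| ~\le~ p\kappa(\tau - |z-x|)^{p-1} ~\le~ p\kappa|z|^{p-1}.
\]
As $x \to 0$, the triples $(z,|z|^p,y)$ form a test sequence, so $\sigma_p \le p\kappa$. Now let $\kappa \downarrow \kappa_p$.
\finpf

\section{Appendix: Proof of Example \ref{persistent}} \label{app-example}

Write $\delta_k = 8^{-k}$ and $b_k = 4^{-k}$, so that $\delta_k^2 = b_k^3$, and let $\phi(x) = \frac{1}{2}x_1^2 + |x_2|$. Then $f = \sup_k \phi_k$ for the convex functions
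\[
\phi_k(x) ~=~ \phi(x) - \frac{1}{2}\dist(x_1,\delta_k\Z)^2 + b_k|x_2| - \frac{b_k^3}{3}.
\]
In particular $f$ is finite. Letting $k \to \infty$ shows $f \ge \phi$, with equality when $x_2 = 0$. For $|v_2| < 1$, the function $f - \ip{v}{\cdot}$ therefore has the minimizer $\bar x = (v_1,0)$, and grows quadratically there.

Consider the two lines $|x_2| = b_k^2$. For $j \ne k$, the ratio $\theta = b_j/b_k$ is either at most $\frac{1}{4}$ or at least $4$, so on those lines
\[
\phi_j - \phi ~\le~ \Big(\theta - \frac{\theta^3}{3}\Big) b_k^3 ~\le~ \frac{1}{4} b_k^3
~<~ \Big(\frac{2}{3} - \frac{1}{8}\Big) b_k^3 ~\le~ \phi_k - \phi.
\]
Thus $f = \phi_k$ on those lines, and subgradients of $\phi_k$ there are subgradients of $f$.

Choose $s_k \in \delta_k\Z$ with $v_1 \in [s_k,s_k+\delta_k]$, and let $t_k$ be the midpoint of this interval. Then
\[
\partial\phi_k(t_k,\pm b_k^2) ~=~ [s_k,s_k+\delta_k] \times \{\pm(1+b_k)\},
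\]
so $v \in \partial_{b_k^2} f(t_k,0)$. The Goldstein modulus of $f - \ip{v}{\cdot}$ at $(t_k,0)$ is therefore at most $b_k^2 = 2^{-k}\delta_k$.

Finally, $t_k \to v_1$. Since $t_k \in \delta_{k+1}\Z$, we have $|t_k - t_{k+1}| \ge \delta_{k+1}/2$, so at least one of $t_k$ and $t_{k+1}$ lies at distance $\delta_{k+1}/4$ or more from $v_1$. Hence $|t_k - v_1| \ge \delta_k/32$ for infinitely many $k$. Along those indices the modulus at $(t_k,0)$ is $o(|t_k - v_1|)$, which proves flatness at $\bar x$.
\finpf

\end{document}
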